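\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\ii}{\mathbf i}
\newcommand{\HH}{\mathscr H}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{The inverse eigenvalue problem for flipped Toeplitz matrices: least order for distinct nonzero eigenvalues and least condition number for a given inertia, up to polynomial factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real flipped Toeplitz matrices $Y_nT_n(f)$ are exactly the real Hankel matrices, and their eigenvalues are known to be asymptotically balanced in sign. We study the converse question of which signed spectra can occur. Given $k$ distinct nonzero real numbers with relative gap $\delta$, we show that the least order of a real Hankel matrix having exactly these nonzero eigenvalues is
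\[
\max_i\prod_{j\ne i}\left|\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\right|^{1/2},
\]
or $1$ if this is larger, up to a factor polynomial in $k/\delta$. For instance, the eigenvalues $1,2,\dots,k$ require order $(1+\sqrt2)^kk^{O(1)}$. The same product determines, up to a factor polynomial in $n$, the least condition number of a nonsingular real Hankel matrix of even order $n$ with any prescribed inertia. Finally, the eigenvalues of every real Hankel contraction of order $n$ can be grouped in opposite pairs with total error at most $\frac4\pi\log n+O(1)$, and this bound is attained.
\end{abstract}

\section{Introduction}

Let $T_n(f)$ be the Toeplitz matrix generated by an integrable function $f$ with real Fourier coefficients, and let $Y_n$ be the flip matrix. The product $H_n(f)=Y_nT_n(f)$ is symmetric, which makes MINRES available for nonsymmetric Toeplitz systems \cite{PW}. Its eigenvalues are the singular values of $T_n(f)$ with signs attached, and the signs have been the subject of several papers. The sequence $\{H_n(f)\}$ is distributed as $\pm|f|$ \cite{Ferrari,MP}, and its signature is $o(n)$ if $f\neq0$ almost everywhere \cite{HMS}. Barbarino, Ekstr\"om, Serra-Capizzano and Vassalos \cite{BESV} obtained alternating-sign descriptions of the spectrum for real even $f$, and conjectured one for a class of complex-valued $f$; see also \cite{BEG}.

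In this work we ask which signs can be attached to which moduli, and at what cost in the order $n$. Since $f$ is arbitrary, this is the inverse eigenvalue problem for finite real Hankel matrices. Two neighbouring problems have been solved. Landau \cite{Landau} proved that every real list is the spectrum of a symmetric Toeplitz matrix. Megretskii, Peller and Treil \cite{MPT} described the spectra of infinite self-adjoint Hankel matrices: a finite list of nonzero real numbers is the nonzero spectrum of such a matrix if and only if the multiplicities of $\lambda$ and $-\lambda$ always differ by at most one (see also \cite{GG}). In particular, distinct eigenvalues meet no obstruction in infinite order. In finite order there are obstructions. The best known ones concern positive definite matrices, which are exponentially ill conditioned \cite{Tyr,Beck} and have rapidly decaying eigenvalues \cite{BT}. We are not aware of an earlier two-sided criterion for lists with arbitrary signs.

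As Boyle and Handelman \cite{BH} did for nonnegative matrices, we prescribe the nonzero eigenvalues. Let $\Lambda$ consist of $k$ distinct nonzero real numbers with relative gap $\delta$. Let $n(\Lambda)$ be the least order of a real Hankel matrix with nonzero spectrum $\Lambda$, and put
\[
P(\Lambda)=\max\Bigl\{1,\ \max_i\prod_{j\ne i}\Bigl|\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Bigr|\Bigr\}.
\]
Our main result, Theorem~\ref{th:main}, is
\[
\tfrac1{13}\sqrt{\delta P(\Lambda)}\ \le\ n(\Lambda)\ \le\ (2k/\delta)^C\sqrt{P(\Lambda)},
\]
with an absolute constant $C$ and no condition on the signs or on the range of the moduli. Since $P(\Lambda)$ can be exponential in $k$ while $k/\delta$ is polynomial, the exponent $1/2$ is exact. The theorem does not cover repeated eigenvalues, and it does not decide when $n(\Lambda)=k$.

Two further results concern the whole spectrum. Theorem~\ref{th:inertia} determines, up to a factor $9n^9$, the least condition number $\kappa$ of a nonsingular real Hankel matrix of even order $n$ with $n_+$ positive and $n_-$ negative eigenvalues. Beckermann \cite{Beck} solved the case $n_-=0$, with a smaller polynomial factor. In particular, for even $n$,
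\[
|n_+-n_-|\le 2+\frac4{\pi^2}\log\frac{4n}\pi\,\log(4\kappa),
\]
and the constant $4/\pi^2$ is optimal. Theorem~\ref{th:pair} shows that the ordered eigenvalues of every real Hankel matrix $H$ satisfy $\sum_j|\lambda_j+\lambda_{n+1-j}|\le(\frac4\pi\log n+C)\|H\|$, again with the best constant.

Several tools come from earlier work. The necessary conditions start from the displacement structure of Hankel matrices \cite{HR}, and the lower bound for $\kappa$ adapts the rational-function argument of \cite{Penzl,BT} to indefinite matrices. Near anticommutation also underlies the symmetry principle for Hankel operators in \cite{PY}. Our construction starts from the balanced realizations of \cite{Ober,MPT}. These give infinite Hankel matrices but no rate of decay for the entries, and that rate is the main difficulty here. We control it by choosing the free parameters at random and applying an estimate of Minami \cite{Minami} from the theory of Anderson localization.

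The paper is organized as follows. Section~\ref{sec:prel} fixes the notation and contains the auxiliary results. The theorems are stated and proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:end} lists conclusions and open problems.

\section{Notation and Basic Notions}\label{sec:prel}

Subsection~\ref{ssec:hank} concerns Hankel matrices, Subsection~\ref{ssec:lists} introduces the quantities attached to a list, and Subsection~\ref{ssec:aux} contains auxiliary results. Throughout, $\ii^2=-1$, the norm $\|\cdot\|$ is the Euclidean or spectral norm, $\re X=(X+X^*)/2$, and $C$ denotes absolute constants that may change from line to line.

\subsection{Toeplitz and Hankel Matrices}\label{ssec:hank}

We write $T_n(f)=[\hat f_{s-t}]_{s,t=1}^n$, and $Y_n$ is the permutation matrix that reverses the order of the coordinates. The matrices $H_n(f)=Y_nT_n(f)$ with real $\hat f_j$ fill the space $\HH_n$ of real Hankel matrices of order $n$. Note that $Y_n\in\HH_n$, and that $Y_nHY_n\in\HH_n$ whenever $H\in\HH_n$.

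For even $n$, let $Z$ be the orthogonal matrix with $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=-e_1$. Its eigenvalues are the roots of $\zeta^n=-1$. Put
\[
K=(I-Z)(I+Z)^{-1},\qquad E_n=\Bigl\{\tan\frac{(2j-1)\pi}{2n}:\ j=1,\dots,n/2\Bigr\}.
\]
Then $K$ is real and skew-symmetric, the spectrum of $\ii K$ is $E_n\cup(-E_n)$, and
\[
\|K\|=\|K^{-1}\|=\tau:=\cot\frac\pi{2n}\le\frac{2n}\pi .
\]

\begin{lemma}\label{lem:disp}
If $n$ is even and $H\in\HH_n$, then the Hermitian matrix $\ii(KH+HK)$ has at most one positive and at most one negative eigenvalue.
\end{lemma}
\begin{proof}
Using $K=-K^T$ we get $(I+Z)(KH+HK)(I+Z)^T=2(HZ^T-ZH)$. The right-hand side is skew-symmetric and, since $H$ is Hankel, it vanishes outside the first row and column. So it has the form $e_1g^T-ge_1^T$ with $g$ real, and the claim follows by congruence.
\end{proof}

\subsection{Lists of Eigenvalues}\label{ssec:lists}

For a list $\Lambda=\{\lambda_1,\dots,\lambda_k\}$ of real numbers, put $B_\Lambda(z)=\prod_j(z+\lambda_j)/(z-\lambda_j)$. Then $B_\Lambda(-z)=1/B_\Lambda(z)$, and zero entries have no effect on $B_\Lambda$.

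\begin{definition}
Let the $\lambda_j$ be distinct and nonzero. The relative gap of $\Lambda$ is the largest $\delta\in(0,1]$ such that $|\lambda_i-\lambda_j|\ge\delta\max(|\lambda_i|,|\lambda_j|)$ for all $i\ne j$. We set
\[
r_i=\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j},\qquad P(\Lambda)=\max\{1,|r_1|,\dots,|r_k|\}.
\]
We say that $\Lambda$ has $\delta$-separated moduli if $\bigl||\lambda_i|-|\lambda_j|\bigr|\ge\delta\max(|\lambda_i|,|\lambda_j|)$ for all $i\neq j$.
\end{definition}

For such a list we have
\begin{equation}\label{eq:pf}
B_\Lambda(z)=1+\sum_j\frac{2\lambda_jr_j}{z-\lambda_j},\qquad P(\Lambda)\le(2/\delta)^k .
\end{equation}
If the moduli are distinct, and if $s_j=\log|\lambda_j|$ and $\epsilon_j=\sgn\lambda_j$, then
\begin{equation}\label{eq:logr}
\log|r_i|=\epsilon_i\sum_{j\ne i}\epsilon_j\phi_0(s_i-s_j),\qquad \phi_0(t)=\frac12\log\frac{\cosh t+1}{\cosh t-1},\qquad\int_0^\infty\phi_0=\frac{\pi^2}4 .
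\end{equation}

\subsection{Auxiliary Results}\label{ssec:aux}

The first lemma distributes a list between two halves, which will later occupy opposite corners of a Hankel matrix.

\begin{lemma}\label{lem:split}
Let $\Lambda$ consist of $k$ distinct nonzero real numbers with relative gap $\delta$. Then $\Lambda$ can be partitioned into two lists $\Lambda',\Lambda''$, one of them possibly empty, which have $(\delta/3)$-separated moduli and satisfy
\[
P(\Lambda'),\,P(\Lambda'')\le(2k/\delta)^C\sqrt{P(\Lambda)}.
\]
\end{lemma}
\begin{proof}
Order the entries so that $s_1\le\dots\le s_k$. Entries of equal sign satisfy $|s_i-s_j|\ge\delta$. Call $i\neq j$ twins if $|s_i-s_j|<\delta/2$. Twins have opposite signs, each index has at most one twin, and twins are consecutive.

Going through the single indices and the pairs of twins in increasing order, choose signs $\omega_j=\pm1$ such that twins receive opposite signs and all partial sums of $\sum_j\omega_j\epsilon_j$ lie in $[-2,2]$. This is possible because a single index adds $\pm1$ and a pair adds $\pm2$, with a sign of our choice. Let $\Lambda'$ and $\Lambda''$ consist of the entries with $\omega_j=1$ and $\omega_j=-1$. In each of them the $s_j$ are $\delta/2$ apart, so the moduli are $(\delta/3)$-separated.

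For $z=e^{s+\ii\delta}$ with $s$ real,
\[
\log\Bigl|\frac{z+\lambda_j}{z-\lambda_j}\Bigr|=\epsilon_j\phi(s-s_j),\qquad \phi(t)=\frac12\log\frac{\cosh t+\cos\delta}{\cosh t-\cos\delta}.
\]
The function $\phi$ is positive, even and decreasing for $t>0$, and $\phi(0)\le\log(2/\delta)$. Summation by parts gives
\[
\bigl|\log|B_{\Lambda'}(z)|-\log|B_{\Lambda''}(z)|\bigr|\le4\log(2/\delta).
\]
Since $|{\pm z}-\lambda_j|\ge|\lambda_j|\sin\delta$, formula \eqref{eq:pf} gives $|B_\Lambda(\pm z)|\le4kP(\Lambda)/\delta$. As $B_\Lambda=B_{\Lambda'}B_{\Lambda''}$ and $B_\Lambda(-z)=1/B_\Lambda(z)$, we obtain
\[
\bigl|\log|B_{\Lambda'}(z)|\bigr|\le\tfrac12\log P(\Lambda)+C\log(2k/\delta).
\]
Finally,
\[
0\le\phi_0(t)-\phi(t)\le\frac{1-\cos\delta}{\cosh t-1}\le\frac{\delta^2}{t^2}.
\]
Take $s=s_i$ with $\lambda_i\in\Lambda'$. By \eqref{eq:logr}, the number $\log|r_i|$ formed with $\Lambda'$ differs from $\epsilon_i\log|B_{\Lambda'}(z)|$ by at most $\phi(0)+8\sum_{l\ge1}l^{-2}$. This proves the bound for $\Lambda'$, and $\Lambda''$ is treated in the same way.
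\end{proof}

The resolvent estimate in the next proof follows an idea of Davies and Simon \cite{DS}.

\begin{lemma}\label{lem:powers}
Let $S$ be a $k\times k$ contraction with spectral radius at most $1-\gamma$, where $\gamma>0$, and let $R\ge2k/\gamma$. If $\|S'-S\|\le1/(4R)$, then $\|(S')^l\|\le2Re^{-l/(4R)}$ for all $l\ge0$.
\end{lemma}
\begin{proof}
We may assume that $S$ is triangular. For $|z|\ge1$ the matrix $X=(I-S/z)^{-1}$ is triangular, $\re X\ge0$, and $|X_{jj}|\le1/\gamma$. The $2\times2$ principal minors of $\re X$ give $|X_{ij}|\le2/\gamma$. Hence $\|(z-S)^{-1}\|\le R$ for $|z|\ge1$, and therefore $\|(z-S')^{-1}\|\le2R$ for $|z|\ge1-1/(4R)$. Apply Cauchy's formula on the circle of radius $1-1/(4R)$.
\end{proof}

The following estimate is due to Minami \cite{Minami}, and to Graf and Vaghi \cite{GV} in the nonsymmetric case. We include the short proof.

\begin{lemma}\label{lem:minami}
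If $M\in\mathbb C^{2\times2}$ and $\re M>0$, then
\[
\iint_{\mathbb R^2}\det\re\bigl[(M+\ii\diag(t_1,t_2))^{-1}\bigr]\,dt_1dt_2\le\pi^2 .
\]
\end{lemma}
\begin{proof}
After a translation, $a=M_{11}$ and $a'=M_{22}$ are positive. Put $p=M_{12}M_{21}$. The integrand equals $\det\re M\,/\,|(a+\ii t_1)(a'+\ii t_2)-p|^2$. We have
\[
0<\det\re M\le aa'-\tfrac12\re p-\tfrac12|p|,
\]
so that $\Delta:=(aa'-\frac12\re p)^2-\frac14|p|^2\ge(\det\re M)^2$. Integration in $t_1$ gives $\pi\det\re M/(at_2^2-t_2\im p+aa'^2-a'\re p)$. Integration in $t_2$ then gives $\pi^2\det\re M/\sqrt\Delta\le\pi^2$.
\end{proof}

We also use the following classical results.

\medskip\noindent\textbf{Kolmogorov's inequality} \cite{CMR}. If $\sum_j|a_j|\le1$ and $|q_j|=1$, then the set of $\zeta$ on the unit circle where $|\sum_ja_j/(\zeta-q_j)|>t$ has length at most $C/t$.

\medskip\noindent\textbf{Ostrowski's theorem} \cite[Theorem 4.5.9]{HJ}. If $\Gamma$ is Hermitian and $G>0$, then the $j$th largest eigenvalue of $G^{1/2}\Gamma G^{1/2}$ is that of $\Gamma$ multiplied by a number between the extreme eigenvalues of $G$.

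\medskip\noindent\textbf{Zolotarev's bound} \cite[Section 3]{BT}. For $0<a<b$ and $l\ge1$ there are $t_1,\dots,t_l>0$ such that $\prod_j|(x-t_j)/(x+t_j)|^2\le4e^{-\pi^2l/\log(4b/a)}$ for all $x\in[a,b]$.

\medskip\noindent\textbf{Littlewood's subordination theorem} \cite{Duren}. If $g$ is subharmonic in the unit disc and $\omega$ is an analytic self-map of the disc with $\omega(0)=0$, then the mean of $g\circ\omega$ on each circle $|w|=\varrho<1$ is at most that of $g$.

\medskip\noindent\textbf{The Fej\'er--Riesz inequality} \cite{Duren}. Every polynomial $p$ satisfies $\int_{-1}^1|p(x)|\,dx\le\frac12\int_0^{2\pi}|p(e^{\ii\theta})|\,d\theta$.

\section{Inverse Eigenvalue Problems for Flipped Toeplitz Matrices}\label{sec:main}

Subsection~\ref{ssec:nec} gives a restriction satisfied by the spectrum of every real Hankel matrix. Subsection~\ref{ssec:suff} proves its converse for lists of distinct nonzero eigenvalues. Subsections~\ref{ssec:inertia} and~\ref{ssec:pair} treat the inertia and the pairing of the eigenvalues.

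\subsection{A Necessary Condition}\label{ssec:nec}

\begin{theorem}\label{th:nec}
Let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be the spectrum of $H\in\HH_n$, with multiplicities, and let $U=\log|B_\Lambda|$.
\begin{enumerate}
\item For $t\ge0$, the set $\{x\in[-1,1]:|U(x)|>2\log n+t\}$ has measure at most $Ce^{-t/2}$.
\item If $\lambda_i\ne0$, $0<\delta\le1$, and $|\lambda_i-\lambda_j|\ge\delta\max(|\lambda_i|,|\lambda_j|)$ for all $j\ne i$, then
\[
\prod_{j\ne i}\Bigl|\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Bigr|\le\frac{164\,n^2}\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let first $n$ be even. Put $\zeta(x)=(1+\ii x)/(1-\ii x)$, so that
\begin{equation}\label{eq:chord}
|\zeta(x)-\zeta(y)|=\frac{2|x-y|}{\sqrt{(1+x^2)(1+y^2)}}\qquad(x,y\in\mathbb R).
\end{equation}
The matrix $Q=\zeta(H)$ is unitary. The function $\beta(\zeta)=\det(\zeta-Q^*)/\det(\zeta-Q)$ satisfies $|\beta(\zeta(x))|=|B_\Lambda(x)|$ for real $x$. By Lemma~\ref{lem:disp}, the matrix
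\[
M=KQ-Q^*K=2\ii(I+\ii H)^{-1}(KH+HK)(I-\ii H)^{-1}
\]
is Hermitian of rank at most two. Moreover $\|M\|\le2\tau$, and $\|K^{-1}MK^{-1}\|=\|QK^{-1}-K^{-1}Q^*\|\le2\tau$.

Let $X=K^{-1}M=Q-K^{-1}Q^*K$ have the singular value decomposition $\sigma_1u_1v_1^*+\sigma_2u_2v_2^*$. Clearly $\sigma_2\le\sigma_1\le2\tau^2$. The product $\sigma_1\sigma_2$ obeys a bound of the same order. Indeed, the second exterior power of $M$ has the form $\pm\xi\xi^*$, with $\|\xi\|^2\le4\tau^2$. Put $\xi'=(\wedge^2K^{-1})\xi$. Since $K^*=-K$, we have $\wedge^2(K^{-1}MK^{-1})=\pm\xi'\xi'^*$, so $\|\xi'\|^2\le4\tau^2$. Hence
\[
\sigma_1\sigma_2=\|{\wedge^2X}\|=\|\xi'\|\,\|\xi\|\le4\tau^2 .
\]
As $Q^*$ is similar to $Q-X$,
\[
\beta(\zeta)=\det\bigl(I_2+\diag(\sigma_1,\sigma_2)G(\zeta)\bigr),\qquad G_{ab}(\zeta)=v_a^*(\zeta-Q)^{-1}u_b .
\]
With $g=\sum_{a,b}|G_{ab}|$, expansion of this determinant gives
\begin{equation}\label{eq:beta}
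|\beta(\zeta)|\le4\tau^2(1+g(\zeta))^2\le2n^2(1+g(\zeta))^2 .
\end{equation}
Kolmogorov's inequality applies to each $G_{ab}$ by the spectral theorem. Since $U$ is odd, item 1 follows.

For item 2 we rescale $H$ so that $\lambda_i=1$, and denote the product by $|r_i|$. By \eqref{eq:chord}, the other eigenvalues of $Q$ are at distance at least $\delta$ from $q=\zeta(1)$. On the circle $|\zeta-q|=\delta/2$ we therefore have $g\le8/\delta$. By \eqref{eq:beta} and the maximum principle, $|(\zeta-q)\beta(\zeta)|\le81n^2/\delta$ inside this circle. By \eqref{eq:chord}, the value of this function at $q$ is $2|r_i|$. Thus $|r_i|\le41n^2/\delta$.

If $n$ is odd, border $H$ to a matrix in $\HH_{n+1}$ and let its last diagonal entry tend to infinity. One eigenvalue tends to infinity and the others tend to those of $H$. Item 1 passes to the limit by Fatou's lemma, and item 2 by continuity, with $n+1\le2n$ in place of $n$.
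\end{proof}

\subsection{Prescribed Nonzero Eigenvalues}\label{ssec:suff}

The main result of the paper is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\Lambda$ consist of $k$ distinct nonzero real numbers with relative gap $\delta$.
\begin{enumerate}
\item If the nonzero eigenvalues of $H\in\HH_n$, counted with multiplicity, are the elements of $\Lambda$, then $n\ge\frac1{13}\sqrt{\delta P(\Lambda)}$.
\item For every $n\ge(2k/\delta)^C\sqrt{P(\Lambda)}$ there is such a matrix $H\in\HH_n$.
\end{enumerate}
\end{theorem}

The proof of item 2 needs two lemmas. For a list $\Lambda$ with distinct nonzero moduli and a positive vector $b$, define
\begin{equation}\label{eq:A}
\Gamma=\diag(\lambda_j),\qquad L=\Bigl[\frac{\lambda_i}{\lambda_i+\lambda_j}\Bigr]_{i,j},\qquad A=-\diag(b)\,L\,\diag(b).
\end{equation}
Then
\begin{equation}\label{eq:lyap}
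A+A^T=-bb^T,\qquad A\Gamma=\Gamma A^T .
\end{equation}
In particular, the eigenvalues of $A$ lie in the closed left half-plane. We need to keep them away from $0$, from $\infty$, and from the imaginary axis.

\begin{lemma}\label{lem:damp}
Let $\Lambda$ have $k$ entries and $\delta$-separated moduli, $0<\delta\le1$. Put
\[
N=\frac{8kP(\Lambda)}\delta,\qquad\alpha=\frac{\delta^2}{1600},\qquad\ve=\frac{\alpha}{200k^2\log N},\qquad\vartheta=\ve\alpha .
\]
There is a positive vector $b$ with $b_j^2\le P(\Lambda)$ for all $j$ such that every eigenvalue $\mu$ of $A$ satisfies
\[
1/N\le|\mu|\le N,\qquad-\re\mu\ge\vartheta|\mu| .
\]
\end{lemma}
\begin{proof}
We take $b_j^2=|r_j|/d_j$, with $d_j\in[1,2]$ to be chosen.

\medskip\noindent{\em Step 1: the moduli.} Evaluating \eqref{eq:pf} at the zeros of $B_\Lambda$ gives $\sum_j2\lambda_jr_j/(\lambda_i+\lambda_j)=1$ for every $i$. Subtracting two of these identities, we see that
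\[
\sum_j\frac{2\lambda_jr_j}{(\lambda_i+\lambda_j)(\lambda_l+\lambda_j)}
\]
vanishes for $i\ne l$. For $i=l$ it equals $-B_\Lambda'(-\lambda_i)=1/(2\lambda_ir_i)$. Therefore $L^{-1}=4\diag(r)L\diag(r)$. Since $|L_{ij}|\le1/\delta$ and $r_j^2/b_j^2\le2|r_j|$, both $\|A\|$ and $\|A^{-1}\|$ are at most $N$.

\medskip\noindent{\em Step 2: the choice of the $d_j$.} Let $D=\diag(d_j)$ and $L_0=[\,|r_i|^{1/2}L_{ij}|r_j|^{1/2}]$. Then $A=-D^{-1/2}L_0D^{-1/2}$ and $\re L_0\ge0$. For $\omega>0$ put
\[
G_\omega=\ve\,(\ve I+\ii D+\omega^{-1}L_0)^{-1}.
\]
We have $\|G_\omega\|\le1$ and $\re G_\omega\ge0$. Call $\omega$ bad if $\re G_\omega$ has at least two eigenvalues in $[1/2,1]$.

Let the $d_j$ be independent and uniform in $[1,2]$. The principal submatrix of $G_\omega$ with indices $i\ne j$ equals $\ve(M+\ii\diag(d_i,d_j))^{-1}$, where the Schur complement $M$ does not depend on $d_i,d_j$ and $\re M>0$. By Lemma~\ref{lem:minami}, each $2\times2$ principal minor of $\re G_\omega$ has expectation at most $\pi^2\ve^2$. The sum of these minors is the second elementary symmetric function of the eigenvalues, so it is at least $1/4$ when $\omega$ is bad. Hence a given $\omega$ is bad with probability at most $20k^2\ve^2$.

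Consider the points $\omega_l=(1+\vartheta)^l/N$, $l\geq0$, up to the first one that is at least $N$. There are at most $6\vartheta^{-1}\log N$ of them. Since $120k^2\ve^2\vartheta^{-1}\log N<1$, we can fix $D$ so that none of them is bad.

\medskip\noindent{\em Step 3: the arguments.} Suppose that an eigenvalue satisfies $-\re\mu<\vartheta|\mu|$. It is not real and, as $A$ is real, we may assume $\im\mu>0$. By Step 1, some $\omega=\omega_l$ satisfies $|\mu-\ii\omega|\le3\vartheta\omega$.

Let $x$ be a unit vector with $(L_0+\mu D)x=0$. The matrix $\Gamma^{-1}L_0$ is real and symmetric, and this has two consequences. First, the unit vector $y=\varrho\,\Gamma^{-1}\bar x$, where $\varrho>0$ is a normalizing constant, satisfies $(L_0+\mu D)^*y=0$. Second, the imaginary part of $x^*\Gamma^{-1}(L_0+\mu D)x=0$ gives $x^*\Gamma^{-1}Dx=0$, that is,
\begin{equation}\label{eq:neutral}
\sum_jd_j\sgn(\lambda_j)\,|x_j|\,|y_j|=0 .
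\end{equation}

From
\[
x=G_\omega x+\frac{\ii\omega-\mu}{\ve\omega}\,G_\omega Dx
\]
we get $\|G_\omega x-x\|\le6\alpha$. In the same way $\|G_\omega^*y-y\|\le6\alpha$. So the quadratic form of $\re G_\omega$ is at least $1-6\alpha$ at both $x$ and $y$. Let $v$ be a unit eigenvector for the largest eigenvalue of $\re G_\omega$. The other eigenvalues are less than $1/2$, so $|v^*x|^2$ and $|v^*y|^2$ are at least $1-12\alpha$. After multiplication by unimodular numbers, $x$ and $y$ are therefore within $\sqrt{24\alpha}$ of $v$, whence
\[
\sum_j(|x_j|-|y_j|)^2\le96\alpha .
\]
On the other hand, $|y_j|=\varrho|x_j|/|\lambda_j|$ gives
\[
\bigl||x_j|-|y_j|\bigr|=\frac{\bigl||\lambda_j|-\varrho\bigr|}{\max(|\lambda_j|,\varrho)}\,\max(|x_j|,|y_j|).
\]
Because the moduli are $\delta$-separated, the fraction is at least $\delta/2$ for all $j$ except possibly one index $j_0$. Thus
\[
\sum_{j\ne j_0}\max(|x_j|,|y_j|)^2\le384\alpha/\delta^2<1/4 .
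\]
The term $j_0$ of \eqref{eq:neutral} then has modulus at least $3/4$, while the moduli of the other terms add up to at most $1/2$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:family}
Let $\Lambda$ be as in Lemma~\ref{lem:damp}. There is a number $R$ with $64/\delta\le R\le(2k/\delta)^CP(\Lambda)$, and there are real matrices $S_t$ and real vectors $c_t$, depending continuously on $t\in[-R^{-2},R^{-2}]^k$, such that, with $\Gamma_t=\diag(e^{t_j}\lambda_j)$,
\[
I-S_t^TS_t=c_tc_t^T,\qquad S_t\Gamma_t=\Gamma_tS_t^T,\qquad\|S_t^l\|\le2Re^{-l/(4R)}\quad(l\ge0).
\]
\end{lemma}
\begin{proof}
Take $b$, $N$, $\vartheta$ from Lemma~\ref{lem:damp} and put $R=4kN/\vartheta$. Then $R\ge64kP(\Lambda)/\delta^2$, and the upper bound for $R$ follows from \eqref{eq:pf}. Define $A_t$ by \eqref{eq:A} from the list $\{e^{t_j}\lambda_j\}$ and the same vector $b$, and put
\[
S_t=(I+A_t)(I-A_t)^{-1},\qquad c_t=\sqrt2\,(I-A_t^T)^{-1}b .
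\]
The two identities follow from \eqref{eq:lyap}. Each eigenvalue $\nu=(1+\mu)/(1-\mu)$ of the contraction $S_0$ satisfies
\[
1-|\nu|^2=\frac{-4\re\mu}{|1-\mu|^2}\ge\frac{4\vartheta|\mu|}{(1+|\mu|)^2}\ge\frac\vartheta N .
\]
So the spectral radius of $S_0$ is at most $1-\vartheta/(2N)$.

On the cube, the moduli of the perturbed list are $(\delta/2)$-separated. Hence the partial derivatives of $L_{ij}$ with respect to $t_i$ and $t_j$ are at most $4/\delta^2$ in modulus. Since $\|(I-A_t)^{-1}\|\le1$,
\[
\|S_t-S_0\|\le2\|A_t-A_0\|\le16kP(\Lambda)\delta^{-2}R^{-2}\le\frac1{4R}.
\]
Lemma~\ref{lem:powers} gives the bound for the powers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Item 1 follows from item 2 of Theorem~\ref{th:nec}, because zero eigenvalues satisfy the gap condition and contribute factors equal to $1$.

For item 2, split $\Lambda=\Lambda'\cup\Lambda''$ by Lemma~\ref{lem:split} and apply Lemma~\ref{lem:family} to both parts, omitting an empty part. The conclusions of that lemma persist when $R$ is increased, so we may use one value of $R$ for both parts, with
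\[
64/\delta\le R\le(2k/\delta)^C\sqrt{P(\Lambda)}.
\]
By \eqref{eq:pf}, $40R\log R$ obeys an upper bound of the same form. Let $n\ge40R\log R$, and put
\[
p=\lfloor n/2\rfloor,\qquad\eta=2Re^{-p/(4R)}.
\]
Then $6\eta\le R^{-2}$.

For either part, let $W_t$ be the matrix with the $n$ rows $c_t^TS_t^l$, $l=0,\dots,n-1$. The $(l,l')$ entry of $W_t\Gamma_tW_t^T$ is $c_t^TS_t^{l+l'}\Gamma_tc_t$, so this matrix is Hankel. Telescoping gives $W_t^TW_t=I-(S_t^n)^TS_t^n$. It also shows that the submatrix formed by the rows with $l\ge p$ has norm at most $\|S_t^p\|\le\eta$.

Let $W_t'$ and $W_t''$ correspond to the two parts, where now $t\in[-R^{-2},R^{-2}]^k$ is indexed by all of $\Lambda$. Put
\[
V_t=[\,W_t'\ \ Y_nW_t''\,],\qquad H_t=V_t\diag(e^{t_j}\lambda_j)V_t^T\in\HH_n ,
\]
with the diagonal entries listed in the order of the columns. The flip moves the first $p$ rows to the last $p$ positions, so $\|W_t'^TY_nW_t''\|\le2\eta$ and $\|V_t^TV_t-I\|\le3\eta$. Therefore $H_t$ has rank $k$, and its nonzero eigenvalues are those of
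\[
(V_t^TV_t)^{1/2}\diag(e^{t_j}\lambda_j)(V_t^TV_t)^{1/2}.
\]
The numbers $e^{t_j}\lambda_j$ are in the same order as the $\lambda_j$. By Ostrowski's theorem, the nonzero eigenvalues of $H_t$, taken in that order, are $\theta_j(t)e^{t_j}\lambda_j$, where $|\theta_j(t)-1|\le3\eta$. The $\theta_j$ are continuous and $|\log\theta_j|\le6\eta\le R^{-2}$.

By Brouwer's theorem, the map $t\mapsto(-\log\theta_j(t))_j$ has a fixed point in the cube. At that point the nonzero eigenvalues of $H_t$ are exactly $\lambda_1,\dots,\lambda_k$.
\end{proof}

\subsection{Prescribed Inertia}\label{ssec:inertia}

Let $n$ be even and $1\le m\le n/2$. Denote by $\kappa_n(m)$ the infimum of $\|H\|\,\|H^{-1}\|$ over the nonsingular $H\in\HH_n$ with exactly $n/2+m$ positive eigenvalues. This covers every inertia: a negative signature is handled by $H\mapsto-H$, and signature zero is attained by $Y_n$ with condition number $1$.

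\begin{theorem}\label{th:inertia}
Let $\Pi_n(m)$ be the minimum of $P(E)$ over the subsets $E\subseteq E_n$ with $m$ elements. Then
\[
\Pi_n(m)^2\le\kappa_n(m)\le9n^9\,\Pi_n(m)^2 .
\]
\end{theorem}
\begin{proof}
{\em The lower bound.} Let $H$ be nonsingular with $n/2+m$ positive eigenvalues. Let $W$ be an $n\times(n/2)$ isometry with $\ii KW=W\Delta$, where $\Delta$ is diagonal with the elements of $E_n$ as entries, and put $X=W^*HW$. By Cauchy interlacing, the $m$th largest eigenvalue of $X$ is at least $\|H^{-1}\|^{-1}$. By Lemma~\ref{lem:disp}, $\Delta X+X\Delta$ has at most one positive eigenvalue. For $t>0$ and $J_t=(\Delta-t)(\Delta+t)^{-1}$, the same is then true of
\[
X-J_tXJ_t=2t(\Delta+t)^{-1}(\Delta X+X\Delta)(\Delta+t)^{-1}.
\]
Let $J=J_{t_1}\cdots J_{t_{m-1}}$. By telescoping, $X-JXJ$ has at most $m-1$ positive eigenvalues. So the $m$th largest eigenvalue of $X$ is at most $\|J\|^2\|H\|$, and
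\begin{equation}\label{eq:zol}
\|H\|\,\|H^{-1}\|\ge\Bigl(\max_{x\in E_n}\prod_{l=1}^{m-1}\Bigl|\frac{x-t_l}{x+t_l}\Bigr|\Bigr)^{-2}\qquad\text{for all }t_1,\dots,t_{m-1}>0 .
\end{equation}
Choose $E=\{a_1,\dots,a_m\}\subseteq E_n$ maximizing $\prod_{i<j}|a_i-a_j|/(a_i+a_j)$, and let the $t_l$ be the elements of $E$ other than $a_i$. By maximality, the maximum in \eqref{eq:zol} is attained at $x=a_i$, where the product equals $1/|r_i|$. Since $i$ is arbitrary, $\|H\|\,\|H^{-1}\|\ge P(E)^2\ge\Pi_n(m)^2$.

\medskip\noindent{\em The upper bound.} Let $E=\{a_1,\dots,a_m\}\subseteq E_n$ be arbitrary, and put
\[
\rho(z)=\prod_l\frac{z-a_l}{z+a_l},\qquad\Phi=\frac{2\rho}{1+\rho^2}.
\]
The rational function $\Phi$ is even, of degree $2m$, and $\Phi(\infty)=1$. Its zeros are the points $\pm a_l$, and $|\Phi'(\pm a_l)|=1/(a_l|r_l|)$. For real $y$,
\[
\rho(\ii y)=(-1)^m\exp\Bigl(-2\ii\sum_l\arctan(y/a_l)\Bigr).
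\]
Hence the poles of $\Phi$ are the $2m$ points $\ii y_j$ at which $2\sum_l\arctan(y_j/a_l)$ is an odd multiple of $\pi/2$. The $y_j$ are nonzero and symmetric about $0$. They satisfy $2\sum_l\arctan(a_l/|y_j|)\ge\pi/2$, so $|y_j|\le n^2$. The residue of $\Phi$ at $\ii y_j$ has modulus
\[
\frac1{|\rho'(\ii y_j)|}=\Bigl(\sum_l\frac{2a_l}{a_l^2+y_j^2}\Bigr)^{-1}\le\min_l\frac{a_l^2+y_j^2}{2a_l}.
\]

For $\alpha\in\mathbb C^{2m}$ let $\psi(z)=\sum_j\alpha_j/(z-\ii y_j)$. Partial fractions give
\[
\psi(z)=\Phi(z)\sum_{\xi\in E\cup(-E)}\frac{\psi(\xi)}{\Phi'(\xi)(z-\xi)} .
\]
Taking the residue at $\ii y_j$ and using $\frac12(a_l^2+y_j^2)^{1/2}\le n^2$, we find $|\alpha_j|\le n^2P(E)\sum_\xi|\psi(\xi)|$. Therefore
\begin{equation}\label{eq:alpha}
\|\alpha\|\le n^3P(E)\Bigl(\sum_{\xi\in E\cup(-E)}|\psi(\xi)|^2\Bigr)^{1/2}.
\end{equation}

For real $y$, let $w_y\in\mathbb R^n$ have the entries
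\[
(w_y)_l=\frac{(1+y)^l(1-y)^{n-1-l}}{(1+y)^n+(1-y)^n},\qquad l=0,\dots,n-1 .
\]
Then $w_yw_y^T\in\HH_n$, $\|w_y\|^2\le n$ and $Y_nw_y=w_{-y}$. If $\zeta=e^{\ii\theta}$ and $\zeta^n=-1$, then $\xi=\tan(\theta/2)$ runs through $E_n\cup(-E_n)$, and
\[
\sum_l(w_y)_l\,\zeta^l=\frac{\ii}{(1+\zeta)(\xi-\ii y)} .
\]
Parseval's identity and \eqref{eq:alpha} now give $\|\alpha\|\le2n^{7/2}P(E)\|\sum_j\alpha_jw_{y_j}\|$. So $H_0=\sum_jw_{y_j}w_{y_j}^T$ is a positive semidefinite Hankel matrix of rank $2m$, and its nonzero eigenvalues lie in $[\sigma,n^2]$, where $\sigma=1/(4n^7P(E)^2)$.

The matrix $H_0$ commutes with $Y_n$. Its range has a basis of $m$ symmetric and $m$ skew-symmetric vectors, namely $w_{y_j}\pm w_{-y_j}$ with $y_j>0$. So its kernel has a basis with $n/2-m$ vectors of each kind. Consequently $H=H_0+\frac\sigma2Y_n\in\HH_n$ has $n/2+m$ positive and $n/2-m$ negative eigenvalues, all with modulus between $\sigma/2$ and $n^2+\sigma/2$. Its condition number is at most $9n^9P(E)^2$.
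\end{proof}

\begin{corollary}\label{cor:inertia}
Let $n$ be even. If $H\in\HH_n$ is nonsingular, with condition number $\kappa$ and with $n_+$ positive and $n_-$ negative eigenvalues, then
\[
|n_+-n_-|\le2+\frac4{\pi^2}\log\frac{4n}\pi\,\log(4\kappa).
\]
The constant $4/\pi^2$ is optimal: if $n\to\infty$, $m/\log^2n\to\infty$ and $m=n^{o(1)}$, then $\log\kappa_n(m)\sim\pi^2m/(2\log n)$.
\end{corollary}
\begin{proof}
We may assume $n_+-n_-=2m\geq4$. The inequality follows from \eqref{eq:zol} and Zolotarev's bound on $[1/\tau,\tau]$, because $4\tau^2\le(4n/\pi)^2$.

For the converse, the logarithms of consecutive points of $E_n$ in $[m^2/n,n/m^2]$ differ by $O(m^{-2})$. So we can select a set $E$ of $m$ such points whose logarithms are at least $h=(2+o(1))m^{-1}\log n$ apart. By \eqref{eq:logr},
\[
\log P(E)\le2\sum_{l\ge1}\phi_0(lh)\le\frac{\pi^2}{2h}.
\]
Apply Theorem~\ref{th:inertia}, in which the factor $9n^9$ is now negligible.
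\end{proof}

\subsection{Pairing of the Eigenvalues}\label{ssec:pair}

The last result is a finite-dimensional form of the symmetry of the distribution $\pm|f|$, valid for all generating functions at once. Its extremal example is built from the Hilbert matrix, whose eigenvalue counts were found to be logarithmic by Widom \cite{Widom}.

\begin{theorem}\label{th:pair}
Let $\lambda_1\ge\dots\ge\lambda_n$ denote the eigenvalues of $H$. Then
\[
\max_{H\in\HH_n,\ \|H\|\le1}\ \sum_{j=1}^n|\lambda_j+\lambda_{n+1-j}|=\frac4\pi\log n+O(1).
\]
\end{theorem}
\begin{proof}
Let $n\ge2$ and $\|H\|\le1$. The sum equals $\int_{-1}^1|\chi(x)|\,dx$, where $\chi(x)=\#\{j:\lambda_j>x\}-\#\{j:-\lambda_j>x\}$. The function
\[
\sum_j\log\frac{1+2\lambda_jw+w^2}{1-2\lambda_jw+w^2}
\]
belongs to the Hardy space $H^2$ of the disc and vanishes at $0$. At $w=e^{\ii\theta}$ its real part is $u(\theta)=U(\cos\theta)$, with $U$ as in Theorem~\ref{th:nec}, and its imaginary part has modulus $\pi|\chi(\cos\theta)|$. Writing $\tilde u$ for the conjugate function, we get
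\[
\sum_j|\lambda_j+\lambda_{n+1-j}|=\frac1{2\pi}\int_0^{2\pi}|\tilde u(\theta)|\,|\sin\theta|\,d\theta .
\]

Let $u_1$ be $u$ truncated at the levels $\pm\ell$, where $\ell=2\log n$, and let $u_2=u-u_1$. Both functions change sign under $\theta\mapsto\theta+\pi$, so both have mean zero. By item 1 of Theorem~\ref{th:nec}, the set $\{\theta:|u_2|>t\}$ has measure at most $Ce^{-t/4}$. Hence $\|\tilde u_2\|_{L^2}=\|u_2\|_{L^2}\le C$, and $u_2$ contributes $O(1)$.

The analytic function with boundary values $u_1+\ii\tilde u_1$ vanishes at $0$ and maps the disc into the strip $|\re z|<\ell$. It is therefore subordinate to $\frac{4\ell}\pi\arctan w$. On the unit circle, the imaginary part of the latter function is
\[
v(\theta)=\frac{2\ell}\pi\operatorname{artanh}(\sin\theta)=\frac{4\ell}\pi\Bigl(\sin\theta-\frac{\sin3\theta}3+\cdots\Bigr).
\]
Littlewood's theorem gives $\int(|\tilde u_1|-a)_+\le\int(|v|-a)_+$ for all $a\ge0$. For $0<t<1$, the set $\Omega_t=\{|\sin\theta|>t\}$ equals $\{|v|>a\}$ for a suitable $a$, so
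\[
\int_{\Omega_t}|\tilde u_1|\le a|\Omega_t|+\int(|v|-a)_+=\int_{\Omega_t}|v| .
\]
Integrating in $t$, we obtain $\int|\tilde u_1||\sin\theta|\,d\theta\le\int v\sin\theta\,d\theta=4\ell$. This proves the upper bound.

For the lower bound, let $p=\lfloor n/2\rfloor$ and
\[
G=[h_{i+j}]_{i,j=0}^{n-1},\qquad h_l=\Bigl(1-\frac lp\Bigr)_+\frac1\pi\int_{-1}^1x^l\,dx .
\]
Without the factor $(1-l/p)_+$, this matrix would be a contraction by the Fej\'er--Riesz inequality. That factor is the average of $e^{\ii l\theta}$ against the Fej\'er kernel, so $\|G\|\le1$ as well. Since $G$ is supported in the leading $p\times p$ block, $H=G+Y_nGY_n\in\HH_n$ is a contraction. Finally,
\[
\sum_j|\lambda_j+\lambda_{n+1-j}|\ge2\operatorname{tr}H=4\sum_{0\le2i<p}\frac{2(1-2i/p)}{\pi(2i+1)}=\frac4\pi\log n+O(1).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

In the following examples $n(\Lambda)$ is the least order of a real Hankel matrix with nonzero spectrum $\Lambda$.

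\begin{exmp}\rm
For $\Lambda=\{1,2,\dots,k\}$ we have $\delta=1/k$ and $|r_i|=\frac12\binom{k+i}i\binom ki$. By Stirling's formula the largest of these numbers is $(3+2\sqrt2)^kk^{O(1)}$. Theorem~\ref{th:main} gives
\[
n(\{1,2,\dots,k\})=(1+\sqrt2)^k\,k^{O(1)} .
\]
The same moduli with alternating signs need only order $k$. Indeed, the symmetric Toeplitz matrix with spectrum $\{1,\dots,k\}$ provided by Landau's theorem \cite{Landau} has alternately symmetric and skew-symmetric eigenvectors, and it suffices to multiply it by $\pm Y_k$.
\end{exmp}

\begin{exmp}\rm
Let $\lambda_j=e^{-jh}$ for $j=1,\dots,k$, where $k=\lceil h^{-2}\rceil$ and $h\to0$. Then $\delta\sim h$, and \eqref{eq:logr} gives $\log P(\Lambda)=\pi^2/(2h)+O(\log(1/h))$. Hence
\[
\log n(\Lambda)=\frac{\pi^2}{4h}+O\Bigl(\log\frac1h\Bigr).
\]
The constant $\pi^2/4$ is the one in the eigenvalue decay estimate of \cite{BT} for positive definite Hankel matrices. Here that rate is attained, with every nonzero eigenvalue prescribed exactly.
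\end{exmp}

\section{Conclusions}\label{sec:end}

We have studied which signed spectra belong to real flipped Toeplitz matrices when no assumption is made on the generating function, and we have proved that
\begin{itemize}
\item $k$ distinct nonzero real numbers with relative gap $\delta$ form the nonzero spectrum of such a matrix, and the least possible order is $\sqrt{P(\Lambda)}$ up to a factor polynomial in $k/\delta$;
\item for even $n$, the least condition number compatible with signature $2m>0$ is $\Pi_n(m)^2$ up to a factor $9n^9$;
\item the largest total error in pairing the eigenvalues of a contraction in $\HH_n$ is $\frac4\pi\log n+O(1)$.
\end{itemize}
Two problems remain open. First, item 1 of Theorem~\ref{th:nec}, applied to a small multiple of $H$, shows that $B_\Lambda$ has no pole of order greater than two. So the multiplicities of $\lambda$ and $-\lambda$ differ by at most two, and we do not know whether every list of nonzero numbers with this property is a nonzero spectrum. Second, our construction uses a large kernel. When all $n$ eigenvalues are prescribed, Theorem~\ref{th:nec} and Corollary~\ref{cor:inertia} give necessary conditions, but we have no matching sufficient one.

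\end{document}
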